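# Existence and Location of Weak Cone Saddle Points under Local Conditions on Best Replies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study weak cone saddle-points of a vector-valued function $F(x,y)$ on the product of a convex set and a compact space, with no concavity in $y$. Let $F$ be cone quasiconvex in $x$, and jointly continuous when $x$ is confined to a polytope. We show that every minimizer of the worst case of a strongly monotone scalarization is the first component of a weak cone saddle-point, provided that near the minimizers the sets of best replies become acyclic after a continuous identification of replies with equal descent sets. A version without scalarization contains the existence theorem of Kimura (2004). It removes his assumptions of differentiability and of continuity of the derivative term, and it replaces his compact coercivity set by a weakly compact one. Section 1 reviews earlier work, and Section 2 sets up the problem. Section 3 proves these results, treats smooth invex functions with feasible kernels that need not be quasiconvex, and examines the sharpness of the topological condition.

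*2020 Mathematics Subject Classification:* Primary 90C29; Secondary 49J35, 49J40.
*Keywords:* Weak cone saddle-points, cone quasiconvexity, cone invexity, vector variational-like inequalities, best replies.

## 1 Introduction

Existence theorems for cone saddle-points fall into two groups, which are compared in [9]. Those of the first group rest on fixed point or scalar minimax theorems and require a generalized concavity in the maximizing variable; see [10, 16]. Those of the second group, beginning with Kazmi and Khan [7], pass through a vector variational inequality and require no concavity. Kimura [8] observed that this route needs a further hypothesis, namely that all weakly efficient replies to a point have the same descent set. Under this hypothesis he proved an existence theorem for differentiable cone invex functions, recalled below as Theorem K. For another existence result and for optimality conditions, see [3].

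Kimura's hypothesis is restrictive, because with several criteria the weakly efficient replies usually form a continuum. His coercivity condition also uses a norm compact set, which is restrictive in infinite dimensions. We prove three results for functions that are jointly continuous over polytopes.

- Theorem 3.3 concerns functions that are cone quasiconvex in the first variable. It uses only the replies that maximize one strongly monotone scalarization, and only near the minimizers of the scalarized worst case. These replies may have different descent sets, as long as a suitable quotient of the reply set is acyclic in degrees below the dimension of the domain. Every minimizer then belongs to a weak saddle-point.
- Theorem 3.4 treats the same functions without scalarization, under a local form of Kimura's hypothesis. It shows that the whole efficient frontier at a minimax point consists of saddle values, up to order equivalence. Its Corollary 3.5 contains Theorem K, involves no derivative, and needs only a weakly compact coercivity set.
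- The assumptions of Theorem K force cone quasiconvexity (Lemma 2.3). Theorem 3.6 avoids this, for smooth invex functions whose kernel gives feasible directions at a local minimizer, under a similar condition on the replies.

Acyclic reply sets go back to Debreu [2], who applied the Eilenberg–Montgomery theorem [5] to games on compact polyhedra. For real-valued functions, Ricceri obtained minimax equalities from unique replies [12], and from connected reply sets when one variable ranges over an interval [13]. Thoma, Shen and He [17] identify minimax points with saddle points for real invex–incave functions, under Lipschitz-type conditions on the replies. Theorem 3.3 does not follow by applying such results to the criteria or to the chosen scalarization, since none of these functions need have a saddle point (Example 1). On the other hand, [10, 12, 16] allow semicontinuous functions, and we do not claim to contain their results. Our topological tool, Lemma 3.1, is a variant of known KKM theorems for acyclic maps such as [14]. The new step is Lemma 3.2, which produces a saddle-point with a prescribed first component.

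## 2 Preliminaries and terminology

Throughout, $K$ is a nonempty convex subset of a real vector space $X$, and $E$ is a nonempty compact Hausdorff space. Further, $Z$ is a normed space and $C\ne Z$ is a closed convex cone in $Z$ with nonempty interior, not necessarily pointed. We write $z\le z'$ if $z'-z\in C$, $z<z'$ if $z'-z\in\operatorname{int}C$, and $z\simeq z'$ if $z\le z'\le z$. We fix $e\in\operatorname{int}C$. The dimension of the affine hull of $K$, possibly infinite, is denoted by $\dim K$.

A *polytope* is the convex hull of a nonempty finite subset of $K$, with its Euclidean topology. A subset of $K$ is *finitely open* (*finitely closed*) if its intersection with every polytope $L$ is open (closed) in $L$. A map on $K\times E$ is *finitely continuous* if it is continuous on $L\times E$ for every polytope $L$. **We always assume that $F:K\times E\to Z$ is finitely continuous.**

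**Definition 2.1.** A pair $(x_0,y_0)\in K\times E$ is a *weak $C$-saddle-point* of $F$ if it solves

$$\text{(P)}\qquad F(u,y_0)\not<F(x_0,y_0)\ \text{ for all }u\in K,\qquad F(x_0,y_0)\not<F(x_0,v)\ \text{ for all }v\in E.$$

The set of weakly efficient replies to $x$ is

$$T(x):=\{y\in E: F(x,y)\not<F(x,v)\text{ for all }v\in E\}.$$

An element $w\in F(x,E)$ is *maximal* if $w\le F(x,v)$ implies $w\simeq F(x,v)$. Maximal elements exist by compactness and Zorn's lemma.

A map $h:K\to Z$ is *$C$-quasiconvex* if $\{u:h(u)\le z\}$ is convex for every $z\in Z$. When $X$ is normed, $F'$ denotes the Fréchet derivative in the first variable; whenever it is used, $F(\cdot,y)$ is understood to be defined near $K$. The map $F(\cdot,y)$ is *$C$-invex* with respect to $\eta:K\times K\to X$ if $F'(x,y)\eta(u,x)\le F(u,y)-F(x,y)$ for all $u,x\in K$.

**Theorem K.** ([8, Theorem 3.3].) *Let $X$ be normed, $K$ closed, and $E$ a compact subset of a normed space. Let $F$ be jointly continuous, and let each $F(\cdot,y)$ be Fréchet differentiable and $C$-invex with respect to $\eta$. Then (P) has a solution if the following hold:*

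(i) *$u\mapsto F'(x,y)\eta(u,x)$ is $C$-quasiconvex for all $x,y$;*

(ii) *$(x,y)\mapsto F'(x,y)\eta(u,x)$ is jointly continuous for all $u$;*

(iii) *$\eta(x,x)=0$ for all $x$;*

(iv) *for all $x$, the set $\{u:F'(x,y)\eta(u,x)<0\}$ does not depend on $y\in T(x)$;*

(v) *there are a compact $B\subset X$ and $\hat x\in B\cap K$ with $F'(x,y)\eta(\hat x,x)<0$ for $x\in K\setminus B$ and $y\in T(x)$.*

**Remark 1.** In [8] the cone is solid and pointed, but need not be closed. Passing to its closure loses nothing. The interior is unchanged and invexity persists. Quasiconvexity persists because $z-\operatorname{cl}C=\bigcap_{\varepsilon>0}(z+\varepsilon e-C)$.

**Definition 2.2.** A *minorant* of $F$ is a map $g:K\times E\times K\to Z$ such that, for all $x,y,u$,

$$g(x,y,x)=0,\qquad g(x,y,u)\le F(u,y)-F(x,y),\qquad g(x,y,\cdot)\text{ is }C\text{-quasiconvex}.$$

No continuity of $g$ is required. Its *descent sets* are $P(x,y):=\{u\in K:g(x,y,u)<0\}$. We say that *condition* (U) *holds at $x$* if $P(x,y)$ is the same for all $y\in T(x)$.

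Note that $F(u,y)<F(x,y)$ implies $u\in P(x,y)$. In Theorem K, the map $F'(x,y)\eta(u,x)$ is a minorant, and (iv) says that (U) holds everywhere.

We shall use the functional $\rho(z):=\min\{t\in\mathbb R:z\le te\}$; see [6]. It is finite and continuous, $z<z'$ implies $\rho(z)<\rho(z')$, and $\rho(z)\le t$ is equivalent to $z\le te$.

**Lemma 2.3.** (a) *$F$ has a minorant if and only if every $F(\cdot,y)$ is $C$-quasiconvex.*

(b) *Let $g$ be a minorant and $a_1,\dots,a_k\in P(x,y)$. Then $x\notin\operatorname{co}\{a_1,\dots,a_k\}$. If $b\in K$ and $x\in\operatorname{co}\{a_1,\dots,a_k,b\}$, then $F(x,y)\le F(b,y)$.*

**Proof.** (a) If every $F(\cdot,y)$ is $C$-quasiconvex, then $F(u,y)-F(x,y)$ is a minorant. Conversely, let $g$ be a minorant, $x\in[u_1,u_2]$, and $F(u_i,y)\le z$ for $i=1,2$. Then $g(x,y,u_i)\le z-F(x,y)$, so $0=g(x,y,x)\le z-F(x,y)$.

(b) Put $h:=g(x,y,\cdot)$ and choose $\varepsilon>0$ with $h(a_i)\le-\varepsilon e$ for all $i$. If $x\in\operatorname{co}\{a_1,\dots,a_k\}$, then $0\le-\varepsilon e$, which is impossible as $C\neq Z$.

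For the second assertion, let $\lambda:=\rho(-h(b))$ and suppose that $\lambda>0$. We may take $\varepsilon\le\lambda$. Put $w:=h(b)+(\lambda-\varepsilon)e$. Then $h(b)\le w$. Since $h(b)+\lambda e\ge0$, we also have $h(a_i)\le-\varepsilon e\le w$. Quasiconvexity gives $0=h(x)\le w$, that is, $-h(b)\le(\lambda-\varepsilon)e$. This contradicts the definition of $\lambda$. Hence $\lambda\le 0$, and $0\le h(b)\le F(b,y)-F(x,y)$. □

**Definition 2.4.** A *scalarization* is a continuous $\xi:Z\to\mathbb R$ such that $z<z'$ implies $\xi(z)<\xi(z')$. It is *strong* if $z\le z'$ and $\xi(z)=\xi(z')$ imply $z\simeq z'$. Given $\xi$, we put

$$\varphi(x):=\max_{y\in E}\xi(F(x,y)),\qquad S(x):=\{y\in E:\xi(F(x,y))=\varphi(x)\},$$

and $\Gamma_D:=\{(x,y):x\in D,\ y\in S(x)\}$ for $D\subset K$.

By continuity, $z\le z'$ implies $\xi(z)\le\xi(z')$. Clearly $\emptyset\ne S(x)\subset T(x)$. For every polytope $L$, the function $\varphi$ is continuous on $L$ and $\Gamma_L$ is compact.

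For $w\in Z$, the scalarization $\xi_w(z):=-\rho(w-z)$ is nonnegative exactly when $w\le z$. Maximizing $\xi_w(F(x,\cdot))$ with $w=F(x,v)$ shows that

$$\text{for all }x\in K,\ v\in E\text{ there is }y\in T(x)\text{ with }F(x,v)\le F(x,y).\tag{1}$$

**Remark 2.** For $C=\mathbb R^p_+$, the sum of the coordinates is a strong scalarization. If $Z$ is separable and $(w_n)$ is dense in $Z$, then

$$\xi(z):=\sum_{n\ge1}2^{-n}\arctan\rho(z-w_n)$$

is a strong scalarization. Indeed, if $z\le z'$ and $\xi(z)=\xi(z')$, then $\rho(z-w)=\rho(z'-w)$ for all $w$, and $w=z$ gives $z'\le z$.

Suppose that $X$ is normed, $K$ is closed, and $F(\cdot,y)$ is continuous and $C$-quasiconvex. Then for both choices $\xi(F(\cdot,y))$ is weakly lower semicontinuous, because each summand has closed convex sublevel sets and the series converges uniformly.

Below, $\tilde H^k$ denotes reduced Čech cohomology with rational coefficients.

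**Definition 2.5.** Fix a scalarization, and let $V\subset K$ be finitely open. A *reduction on $V$* is a map $\pi$ from $\Gamma_V$ to a Hausdorff space, continuous on $\Gamma_{V\cap L}$ for every polytope $L$, such that

$$\tilde H^k\big(\pi(x,S(x))\big)=0\quad\text{for all }x\in V\text{ and }0\le k<\dim K.\tag{2}$$

It is *compatible* with a minorant $g$ if $\pi(x,y)=\pi(x,y')$ implies $P(x,y)=P(x,y')$.

**Remark 3.** Condition (2) holds for contractible sets, and it means connectedness when $\dim K=1$. Three choices of $\pi$ are of particular interest.

- If $\pi$ is constant, then (2) is automatic, and compatibility is condition (U) with $S(x)$ in place of $T(x)$.
- If $\pi(x,y)=y$, then compatibility is automatic, and (2) is a condition on $S(x)$.
- If $g=F'\eta$ and $F'$ is continuous, then for $\pi=F'$ compatibility is automatic, and (2) is a condition on the set of operators $F'(x,S(x))$.

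## 3 Existence results for cone saddle-points

We use the Vietoris–Begle theorem in the following form [15, Theorem 6.9.15]. If the fibres of a continuous surjection between compact Hausdorff spaces have $\tilde H^k=0$ for all $k<d$, then the map induces isomorphisms in cohomology in all degrees $k<d$.

**Lemma 3.1.** *Let $\pi$ be a reduction on $V$. Let $(u_j)_{j\in I}$ be a finite family in $K$ with convex hull $L$, and let $(H_j)_{j\in I}$ be a closed cover of $\Gamma_L$. Then there are a nonempty $J\subset I$, a point $x\in\operatorname{co}\{u_j:j\in J\}$, and points $v_j$ with $(x,v_j)\in H_j$ for $j\in J$, such that either $x\notin V$ or all the values $\pi(x,v_j)$ coincide.*

**Proof.** Identify $(x,y)$ and $(x,y')$ in $\Gamma_L$ if $x\notin V$, or if $x\in V$ and $\pi(x,y)=\pi(x,y')$. This equivalence relation is closed, so the quotient $\Delta$ is compact Hausdorff. Let $\kappa:\Gamma_L\to\Delta$ be the quotient map and $p:\Delta\to L$ the projection. Each fibre of $p$ is a point or is homeomorphic to $\pi(x,S(x))$.

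We first show that every continuous $s:\Delta\to L$ agrees with $p$ at some point. This is clear if $d:=\dim L$ is $0$. Let $d\ge1$, regard $L$ as a convex body in $\mathbb R^d$, and put $\Delta':=p^{-1}(\partial L)$. By (2) and the Vietoris–Begle theorem, $\tilde H^{d-1}(\Delta)=0$, and $p$ induces an isomorphism $\tilde H^{d-1}(\partial L)\to\tilde H^{d-1}(\Delta')$.

If $s\neq p$ everywhere, then $(p-s)/|p-s|$ maps $\Delta$ to the unit sphere. Its restriction to $\Delta'$ therefore induces zero on $\tilde H^{d-1}$. Take $c\in\operatorname{int}L$. Replacing $s$ by $(1-t)s+tc$, which is interior to $L$ for $0<t\le1$, deforms this restriction to $(p-c)/|p-c|$. The latter is $p$ followed by a homeomorphism of $\partial L$ onto the sphere, so it induces a nonzero map. This is a contradiction.

Now put $L_J:=\operatorname{co}\{u_j:j\in J\}$. If the lemma fails, then

$$p^{-1}(L_J)\cap\bigcap_{j\in J}\kappa(H_j)=\emptyset\quad\text{for every nonempty }J\subset I.$$

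These are finitely many conditions on closed sets. By normality they remain true when the sets $\kappa(H_j)$ are enlarged to suitable open sets. Let $(\lambda_j)$ be a partition of unity subordinate to this open cover, and put $s:=\sum_j\lambda_ju_j$. A point $\gamma$ with $s(\gamma)=p(\gamma)$ violates the enlarged condition for $J=\{j:\lambda_j(\gamma)>0\}$. □

**Lemma 3.2.** *Let $g$ be a minorant, $\xi$ a scalarization, and $\pi$ a compatible reduction on $V$. Let $W\subset V$ be finitely closed and $x_0\in W$. Assume the following two conditions:*

(α) *if $x\in W$, $y\in S(x)$ and $F(x,y)\le F(x_0,y)$, then $y\in S(x_0)$ and $F(x,y)\simeq F(x_0,y)$;*

(β) *if $x\in V\setminus W$ and $y\in S(x)$, then some $y'\in E$ satisfies $P(x,y')=P(x,y)$ and $F(x,y')\not\le F(x_0,y')$.*

*Then $(x_0,y_0)$ solves (P) for some $y_0\in S(x_0)$.*

**Proof.** Suppose not. Since $S(x_0)\subset T(x_0)$, every $y\in S(x_0)$ admits $u\in K$ with $F(u,y)<F(x_0,y)$. As $S(x_0)$ is compact, $u$ can always be chosen from a finite set $\{u_1,\dots,u_r\}$. Put $u_0:=x_0$ and $L:=\operatorname{co}\{u_0,\dots,u_r\}$, and consider the open subsets

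$$O_0:=\{(x,y)\in\Gamma_L: x\notin W\text{ or }F(x,y)\not\le F(x_0,y)\},$$

$$O_j:=\{(x,y)\in\Gamma_L: x\in V\text{ and }F(u_j,y)<F(x,y)\},\quad j=1,\dots,r,$$

of $\Gamma_L$. They cover $\Gamma_L$. Indeed, if $(x,y)\notin O_0$, then $x\in W\subset V$, and (α) gives $F(u_j,y)<F(x_0,y)\le F(x,y)$ for some $j\ge1$. Choose a closed cover with $H_j\subset O_j$, and take $J$, $x$ and $v_j$ from Lemma 3.1.

No point of $O_0$ has first component $x_0$, so $J\ne\{0\}$. Hence $x\in V$, and by compatibility the sets $P(x,v_j)$, $j\in J$, are all equal to one set $P$. This set contains $u_j$ for each $j\in J\setminus\{0\}$, because $(x,v_j)\in O_j$. The first assertion of Lemma 2.3(b) now forces $0\in J$. Thus $(x,v_0)\in O_0$.

If $x\in W$, put $y':=v_0$. Otherwise take $y'$ from (β), applied to $y=v_0$. In both cases

$$P(x,y')=P\quad\text{and}\quad F(x,y')\not\le F(x_0,y').$$

But $x$ is a convex combination of $x_0$ and points of $P(x,y')$. This contradicts the second assertion of Lemma 2.3(b). □

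**Theorem 3.3.** *Let $g$ be a minorant of $F$, let $\xi$ be a strong scalarization, and let $M$ be the set of minimizers of $\varphi$ on $K$.*

(a) *Suppose that there is a compatible reduction on some finitely open set $V\supset M$. Then for every $x_0\in M$ there is $y_0\in S(x_0)$ such that $(x_0,y_0)$ solves (P). Moreover, $F(x_0,y_0)$ is maximal in $F(x_0,E)$.*

(b) *Let $X$ be normed, $K$ closed, and each $\xi(F(\cdot,y))$ weakly lower semicontinuous. Suppose that there are a weakly compact $B\subset X$ and $\hat x\in B\cap K$ such that $\hat x\in P(x,y)$ whenever $x\in K\setminus B$ and $y\in S(x)$. Then $M\neq\emptyset$.*

*In particular, (P) has a solution when the assumptions of both parts hold.*

**Proof.** (a) We apply Lemma 3.2 to the finitely closed set $W:=M$. If $x\in K$, $y\in S(x)$ and $F(x,y)\le F(x_0,y)$, then

$$\varphi(x_0)\le\varphi(x)=\xi(F(x,y))\le\xi(F(x_0,y))\le\varphi(x_0).$$

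Hence $x\in M$ and $y\in S(x_0)$. Since $\xi$ is strong, also $F(x,y)\simeq F(x_0,y)$. This proves (α), and it proves (β) with $y'=y$. Finally, $F(x_0,y_0)$ is maximal because it maximizes a strong scalarization on $F(x_0,E)$.

(b) Let $u\in K\setminus B$ and $x_t:=\hat x+t(u-\hat x)$. Let $\tau<1$ be the largest $t\in[0,1]$ with $x_t\in B$. For $\tau<t<1$ and $y\in S(x_t)$, Lemma 2.3(b) gives $F(x_t,y)\le F(u,y)$, so $\varphi(x_t)\le\varphi(u)$. Letting $t\downarrow\tau$, we get $\varphi(x_\tau)\le\varphi(u)$. Thus $\varphi$ has the same infimum on $K$ as on the weakly compact set $B\cap K$. This infimum is attained, since $\varphi$ is weakly lower semicontinuous. □

By Remarks 2 and 3, Theorem 3.3 contains Theorem K when $Z$ is separable. The following example shows that it applies where Theorem K does not.

**Example 1.** Let $K=\mathbb R$, $E=[-1,1]$, $C=\mathbb R^2_+$ and $\xi(z)=z_1+z_2$. Put $q(s):=s^2/(1+s^2)$ and $\theta(y):=5\sin(2\pi y^2)$. Define $F=(f_1,f_2)$ by

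$$f_1(x,y):=(2+y)\,q(x-y-2)-5y^2+\theta(y),$$

$$f_2(x,y):=(2-y)\,q(x-y+2)-5y^2-\theta(y).$$

*Theorem 3.3(a) applies, with $M\ne\emptyset$.* Both components are quasiconvex in $x$. Since $|q'|\le1$ and $|q''|\le2$, we have $\partial_y^2(f_1+f_2)\le16-20<0$. So each $S(x)$ is a singleton, and a constant $\pi$ is a compatible reduction. At $x=0$ the sum is even in $y$, so $\varphi(0)=16/5$. Also $\varphi(x)\ge(f_1+f_2)(x,0)\to4$ as $|x|\to\infty$. Hence $M\ne\emptyset$.

*Neither $f_1$ nor $f_2$ has a saddle point.* Each of the even functions $\pm\theta(y)-5y^2$ vanishes at $0$ and has a positive maximum, so each has at least two maximizers. A saddle point of $f_1$ would satisfy $x=y+2$. A maximizer $v\ne y$ of $\theta(v)-5v^2$ would then give $f_1(x,v)>f_1(x,y)$. The argument for $f_2$ is the same.

*The sum $f_1+f_2$ has no saddle point.* Suppose that $(x,y)$ is one, and put $s:=x-y$ and $\delta:=q(s-2)-q(s+2)$. Comparing $s$ with $-s$ for fixed $y$ gives $y\delta\le0$. The $x$-derivative vanishes, so the $y$-derivative equals $\delta-20y$. If $y\ne0$, moving $y$ towards $0$ increases the sum. Hence $y=0$, so $\delta=0$ and $x=0$. But the value $16/5$ at $(0,0)$ exceeds the value $32/17$ at $(2,0)$.

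*No minorant satisfies (U) everywhere.* The set of pairs $(x,y)$ such that $y$ maximizes $f_1(x,\cdot)$ is closed, and by the above it misses the line $x-y=2$. Its parts on the two sides of this line project onto nonempty closed sets covering $\mathbb R$. So there are $x$ and $y,y'\in T(x)$ with $x-y>2>x-y'$. For small $\varepsilon>0$ we have $F(x-\varepsilon,y)<F(x,y)$, so $x-\varepsilon\in P(x,y)$. We also have $f_1(x+\varepsilon,y')<f_1(x,y')$, so $x-\varepsilon\notin P(x,y')$ by Lemma 2.3(b). Thus no choice of $\eta$ makes Theorem K applicable.

Under condition (U), no strong scalarization is needed and more can be said. Consider the closed sets $A(x):=F(x,E)-C$, and put

$$W(u):=\{x\in K:A(x)\subset A(u)\}=\bigcap_{y\in E}\{x\in K:F(x,y)\in A(u)\}.$$

Each $W(u)$ is finitely closed. We call $x_0$ a *minimax point* if $A(x)=A(x_0)$ for all $x\in W(x_0)$. This is minimality for the upper set relation of Kuroiwa [11], which also underlies minimax robustness in multiobjective optimization [4].

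**Theorem 3.4.** *Let $g$ be a minorant of $F$ and $x_0$ a minimax point. Suppose that (U) holds at every point of a finitely open set $V\supset W(x_0)$. Then for every maximal element $w$ of $F(x_0,E)$, problem (P) has a solution $(x_0,y_0)$ with $F(x_0,y_0)\simeq w$.*

**Proof.** We apply Lemma 3.2 with $\xi:=\xi_w$, $W:=W(x_0)$ and a constant $\pi$, which is compatible by (U). Since $w$ is maximal, $\varphi(x_0)=0$ and

$$S(x_0)=\{y:w\le F(x_0,y)\}=\{y:F(x_0,y)\simeq w\}.$$

Let $x\in W$ and $y\in S(x)$. Then $w\in A(x_0)=A(x)$, so $\varphi(x)\ge0$ and $w\le F(x,y)$. If also $F(x,y)\le F(x_0,y)$, then $y\in S(x_0)$ and $F(x_0,y)\le w\le F(x,y)$. This proves (α).

Let $x\in V\setminus W$. Then $F(x,v)\notin A(x_0)$ for some $v$. By (1) there is $y'\in T(x)$ with $F(x,v)\le F(x,y')$. Consequently $F(x,y')\not\le F(x_0,y')$. By (U), $P(x,y')=P(x,y)$ for all $y\in S(x)$. This proves (β). □

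**Corollary 3.5.** *Let $X$ be normed, $K$ closed, and each $F(\cdot,y)$ norm continuous. Let $g$ be a minorant for which (U) holds on $K$. Suppose that there are a weakly compact $B\subset X$ and $\hat x\in B\cap K$ such that $\hat x\in P(x,y)$ whenever $x\in K\setminus B$ and $y\in T(x)$.*

*Then for every $u\in K$ there is a minimax point $x_0$ with $F(x_0,E)\subset F(u,E)-C$. For every maximal $w\in F(x_0,E)$, problem (P) has a solution $(x_0,y_0)$ with $F(x_0,y_0)\simeq w$.*

**Proof.** First, each $W(u)$ is weakly closed. Given $\varepsilon>0$, compactness provides a finite set $Q_\varepsilon\subset F(u,E)$ such that the open sets $\{z:z<w+\varepsilon e\}$, $w\in Q_\varepsilon$, cover $F(u,E)$. Then

$$A(u)\subset Q_\varepsilon+\varepsilon e-C\subset A(u)+\varepsilon e.$$

Since $A(u)$ is closed, it follows that

$$\{x\in K:F(x,y)\in A(u)\}=\bigcap_{\varepsilon>0}\ \bigcup_{w\in Q_\varepsilon}\{x\in K:F(x,y)\le w+\varepsilon e\}.$$

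The sublevel sets on the right are closed, and convex by Lemma 2.3(a). They are therefore weakly closed, and so is $W(u)$.

Next, each $W(u)$ meets $B$. This is clear if $u\in B$. Otherwise define $x_t$ and $\tau$ as in the proof of Theorem 3.3(b). For $\tau<t<1$, Lemma 2.3(b) gives $F(x_t,y)\le F(u,y)$ for all $y\in T(x_t)$. By (1), $x_t\in W(u)$. Hence $x_\tau\in W(u)\cap B$.

Finally, preorder $W(u)$ by inclusion of the sets $A(x)$. As $x$ runs through a chain, the sets $W(x)\cap B$ are nested, nonempty and weakly compact. Any common point is a lower bound for the chain. By Zorn's lemma, $W(u)$ has a minimal element $x_0$. It is a minimax point because $W(x_0)\subset W(u)$, and Theorem 3.4 applies. □

**Remark 4.** With $g=F'\eta$, Corollary 3.5 shows that Theorem K remains true, for arbitrary $Z$, when (ii) is deleted and the set $B$ in (v) is only weakly compact. For a closed bounded convex set $K$ in a reflexive Banach space, (v) can then be deleted as well, by taking $B=K$.

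We now turn to invex functions that need not be quasiconvex. As in [8], consider the problem of finding $x_0\in K$ and $y_0\in T(x_0)$ such that

$$\text{(Q)}\qquad F'(x_0,y_0)\eta(u,x_0)\not<0\quad\text{for all }u\in K.$$

For a constant reduction, the next proof is a descent argument in the manner of Danskin [1].

**Theorem 3.6.** *Let $X$ be normed. Let each $F(\cdot,y)$ be Fréchet differentiable on $K$, and let $(x,y)\mapsto F'(x,y)h$ be finitely continuous for every $h\in X$. Let $\xi$ be any scalarization, $x_0$ a local minimizer of $\varphi$ on $K$, and $\eta:K\times K\to X$ a map. Assume the following two conditions:*

(a) *for each $u\in K$ there is $t>0$ with $x_0+t\eta(u,x_0)\in K$;*

(b) *there is a reduction $\pi$ on a finitely open set $V\ni x_0$ such that, for $y\in S(x_0)$, the set $\{u:F'(x_0,y)\eta(u,x_0)<0\}$ depends only on $\pi(x_0,y)$.*

*Then $(x_0,y_0)$ solves (Q) for some $y_0\in S(x_0)$. If each $F(\cdot,y)$ is $C$-invex with respect to $\eta$, this pair also solves (P).*

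**Proof.** Suppose that no $y_0\in S(x_0)$ gives a solution of (Q). By compactness, there are vectors $h_j=\eta(u_j,x_0)$ and closed sets $E_j\subset E$, $j=1,\dots,r$, such that the interiors of the $E_j$ cover $S(x_0)$ and

$$F'(x_0,y)h_j<0\quad\text{for all }y\in E_j.$$

By (a) and convexity, $L:=\operatorname{co}\{x_0,x_0+t_0h_1,\dots,x_0+t_0h_r\}$ lies in $K$ for some $t_0>0$. Since $\Gamma_L$ is compact, every $x\in L$ sufficiently near $x_0$ satisfies $S(x)\subset\bigcup_jE_j$, as well as $x\in V$.

For small $t>0$, apply Lemma 3.1 to the points $x_0+th_j$ and the closed cover given by the conditions $y\in E_j$. We obtain a set $J_t$, a point $x_t=x_0+td_t$ with $d_t\in\operatorname{co}\{h_j:j\in J_t\}$, and points $v_{j,t}\in S(x_t)\cap E_j$, $j\in J_t$, for which the values $\pi(x_t,v_{j,t})$ coincide.

Pass to a subnet with $t\to0$ along which $J_t=J$ is constant, $d_t\to d$, and $v_{j,t}\to v_j$ for $j\in J$. Then $v_j\in S(x_0)\cap E_j$, and the values $\pi(x_0,v_j)$ coincide. Fix $i\in J$. By (b), $F'(x_0,v_i)h_j<0$ for all $j\in J$, and therefore $z:=F'(x_0,v_i)d<0$. The mean value inequality gives

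$$\left\|\frac{F(x_t,v_{i,t})-F(x_0,v_{i,t})}{t}-z\right\|\le\sup_{0\le s\le1}\big\|F'(x_0+std_t,v_{i,t})d_t-z\big\|.$$

The right side tends to $0$ by the continuity assumption, since all $d_t$ lie in the span of $h_1,\dots,h_r$. So eventually $F(x_t,v_{i,t})<F(x_0,v_{i,t})$, and

$$\varphi(x_t)=\xi(F(x_t,v_{i,t}))<\xi(F(x_0,v_{i,t}))\le\varphi(x_0).$$

This contradicts the local minimality of $x_0$.

The last assertion follows as in [8, Theorem 3.1]: by invexity, $F(u,y_0)<F(x_0,y_0)$ would imply $F'(x_0,y_0)\eta(u,x_0)<0$. □

**Remark 5.** Theorem 3.6 uses neither (i) nor (iii), and no continuity of $\eta$. Condition (a) is automatic if $x_0$ is interior to $K$. Condition (b) holds with a constant $\pi$ if (iv) holds at the single point $x_0$.

We close with two facts about condition (2). The first is that none of its degrees can be omitted.

**Example 2.** Let $K$ be the closed unit ball of $\mathbb R^n\subset\mathbb R^{n+1}$. For $0\le k\le n$, let $E$ be the unit sphere of $\mathbb R^{k+1}\subset\mathbb R^{n+1}$. Take $Z=\mathbb R$, $C=\mathbb R_+$, $\xi(z)=z$, $F(x,y)=|x-y|^2$ and $\pi(x,y)=y$. Each $S(x)$ is a point or the whole $k$-sphere, so its reduced cohomology vanishes outside degree $k$.

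If $k<n$, then $E\subset K$. A saddle point would satisfy $x=y$, but the best reply to $y$ is $-y$. So (P) has no solution. If $k=n$, Theorem 3.3 applies, although $S(0)$ is not acyclic.

The second fact is that, for smooth convex real-valued problems, condition (2) with $\pi=F'$ is exactly what is needed for solvability under all linear perturbations.

**Proposition 3.7.** *Let $K\subset\mathbb R^n$ be open and convex, $Z=\mathbb R$, $C=\mathbb R_+$ and $\xi(z)=z$. Let $F$ be convex and differentiable in $x$, with $F$ and $\nabla_xF$ jointly continuous. Put $G(x):=\{\nabla_xF(x,y):y\in S(x)\}$. The following are equivalent:*

(a) *$\tilde H^k(G(x))=0$ for all $x\in K$ and $0\le k<n$;*

(b) *for every $a\in\mathbb R^n$ such that $\varphi_a:=\varphi-\langle a,\cdot\rangle$ attains its minimum on $K$, the function $F_a(x,y):=F(x,y)-\langle a,x\rangle$ has a saddle point;*

(c) *$G(x)$ is convex for all $x\in K$.*

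**Proof.** Assume (a). The function $F_a$ has the same sets $S(x)$ as $F$. Theorem 3.3(a), with $\pi=\nabla_xF$ and $g(x,y,u)=\langle\nabla_xF(x,y)-a,u-x\rangle$, gives (b).

Assume (b), and let $a\in\operatorname{co}G(x)$. Every element of $G(x)$ is a subgradient of $\varphi$ at $x$, so $x$ minimizes $\varphi_a$. Let $(x_1,y_1)$ be a saddle point of $F_a$. Then

$$F_a(x,y_1)\ge F_a(x_1,y_1)=\varphi_a(x_1)\ge\varphi_a(x)\ge F_a(x,y_1).$$

Hence $y_1\in S(x)$, and $x$ minimizes $F_a(\cdot,y_1)$ on the open set $K$. Thus $a=\nabla_xF(x,y_1)\in G(x)$, which proves (c).

Finally, (c) implies (a) because nonempty convex sets are contractible. □
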